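# Earning the Empirical Nash Value on Every Interval: Strongly Adaptive Learning in Uninformed Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In an uninformed Markov game, the learner never sees the opponent's actions. The best known guarantee is $\tilde O(H^{3/2}|S|\sqrt{|A|K})$ empirical Nash-value regret, summed over all $K$ episodes (Liu et al., 2026b). The summands can be negative, so this bound says nothing about any part of the run. For external regret, guarantees on all parts are known to be impossible under bandit feedback.

We show that for the empirical Nash value they cost only logarithmic factors. Take any countable family of rules for selecting episodes, with a prior $\pi$. Against any adaptive opponent, a black-box reduction achieves regret
$$\tilde O\big(H^{3/2}|S|\sqrt{|A|n}\big)+O\big(H\sqrt{n\ln(1/\pi_g)}\big)$$
on the $n$ episodes selected by rule $g$, for all rules at once. The bound does not depend on the length of the run. It gives $\tilde O(\sqrt{|I|})$ regret on every interval $I$. It also bounds the number of individual episodes in which the learner falls below the value, for any opponent from a countable class.

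We further determine how fast the benchmark can forget the opponent's old policies. Consider the regret on an interval $I$ against the value of a window $J\supseteq I$ with the same endpoint. Among learners with $\tilde O(\sqrt K)$ total regret, the optimal rate is $\tilde\Theta\big(\sqrt{|I|}+|I|\min\{1,\sqrt K/|J|\}\big)$.

## 1 Introduction

Markov games (MGs) model an agent whose rewards and transitions depend on other agents. Those agents may change their behavior at any time, and their actions are often hidden. In this *uninformed* setting, Tian et al. (2021) showed that competing with the best fixed policy requires exponentially many episodes in the horizon $H$. They competed with the Nash value instead.

Liu et al. (2026a) strengthened this benchmark to the *empirical Nash value*, which restricts the opponent, at each state, to the policies it actually used. Their regret lies between $\sqrt K$ and $K^{2/3}$, depending on the opponent's non-stationarity. Liu et al. (2026b) then obtained $\tilde O(\sqrt K)$ against every opponent.

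These results control a single sum, which leaves two gaps against a changing opponent. First, gains hide losses. Suppose two actions pay $(1,0)$ in the first half of the run and $(0,1)$ in the second. The empirical Nash value is $1/2$. Always playing the first action has zero regret, yet it earns nothing for $K/2$ consecutive episodes. Second, the benchmark never forgets. One episode with payoffs $(0,0)$ lowers it to zero for the rest of the run.

The standard remedy is *strong adaptivity*: regret $\tilde O(\sqrt{|I|})$ on every interval $I$. For external regret, this is impossible even in two-armed bandits (Daniely et al., 2015). We ask:

> *1. Can an uninformed learner earn the empirical Nash value on every interval, or every subsequence, at the rate it would achieve on those episodes alone?*
>
> *2. How quickly can the benchmark forget policies that the opponent has stopped using?*

**Contributions.** We answer both questions.

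- We give a black-box reduction from total regret to regret on all subsequences in a countable family (Theorem 4). It yields regret $\tilde O(H^{3/2}|S|\sqrt{|A||I|})$ on every interval (Corollary 5). The case $I=[K]$ is the best previously known bound. To our knowledge, the interval guarantee is new even for uninformed matrix games.

- We obtain guarantees for individual episodes (Corollary 6). If some model $\theta$ in a countable class predicts the opponent, the learner's expected return is $\epsilon H$ below the value in only $\tilde O\big((H|S|^2|A|+\ln(1/\pi_\theta))/\epsilon^2\big)$ episodes of an infinite run.

- We give a meta-algorithm that competes with the empirical Nash values of all windows at once (Theorem 11).

- We prove that its forgetting rate is optimal, that the dependence on the number of rules is necessary, and that no learner satisfies both theorems (Theorem 13).

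For intervals, both reductions run in polynomial time. Our square-root bounds inherit the computational inefficiency of the learner of Liu et al. (2026b). With epoch V-learning as the input, we get a polynomial-time learner with regret $\tilde O(|I|^{2/3})$ on every interval.

**Related work.** When the opponent's actions are observed, optimistic planning bounds each episode's Nash-value regret by a confidence width (Xie et al., 2020), so cancellation is not an issue. With hidden actions, the known bounds are cumulative (Tian et al., 2021; Appel and Kosoy, 2025; Ito et al., 2026; Liu et al., 2026a,b). Empirical Nash values of intervals appear as a proof device in the appendix of Liu et al. (2026a).

With full information, guarantees are known for intervals (Hazan and Seshadhri, 2009; Daniely et al., 2015) and for selection rules (Lehrer, 2003; Blum and Mansour, 2007). Lu et al. (2024) avoid the bandit impossibility by making a second query in each round. We use one trajectory per episode. Corollary 6 is an analogue, for changing opponents, of the uniform-PAC bounds of Dann et al. (2017).

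Several of our tools are borrowed:

- Betting at many rates follows Cesa-Bianchi et al. (2007) and Koolen and van Erven (2015).
- Keeping all bettors from becoming rich is the principle of defensive forecasting (Vovk et al., 2005), also used by Appel and Kosoy (2025).
- Jin et al. (2023) route episodes to dyadically indexed copies of a learner and subsample their feedback.
- Subroutines that promise a reward and are held to it appear in Oesterheld et al. (2023).
- Wei and Luo (2021) run a black box at many time scales and test it against optimistic estimates.

The main new ingredient is the ladder of Lemma 8. It replaces an unknown benchmark by observable targets that are met on average and are rarely too low.

## 2 Preliminaries

An episodic MG has horizon $H$, a finite layered state space $S=\bigcup_h S_h$, and finite action sets $A$ for the learner and $B$ for the opponent. The transitions $P_h(\cdot\mid s,a,b)$ and rewards $r_h(s,a,b)\in[0,1]$ are unknown. Each episode starts at a fixed state $s_1$; Remark 7 treats varying initial states. Episode $k=1,2,\dots$ proceeds as follows.

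1. The opponent may announce arbitrary side information.
2. The learner picks a finitely supported distribution $\sigma^k$ over Markov policies and draws $\mu^k\sim\sigma^k$.
3. The opponent picks a Markov policy $\nu^k$. It knows the game, $\mu^k$, all past play, and all past coins of our reductions.
4. The episode is played. The learner sees only the states, its own actions, and the rewards.

Let $X_k\in[0,1]$ be the episode's total reward divided by $H$. Its conditional mean is $x_k=V_1^{\mu^k,\nu^k}(s_1)/H$, where $V_1^{\mu,\nu}$ is the usual value function.

For a finite nonempty set $J$ of episodes, the empirical Nash values (Liu et al., 2026a) are $V^*_{H+1,J}=0$ and
$$V^*_{h,J}(s)=\max_{\mu\in\Delta(A)}\ \min_{k\in J}\ \mathbb E_{a\sim\mu,\ b\sim\nu^k_h(s)}\big[(r_h+P_hV^*_{h+1,J})(s,a,b)\big].$$
We write
$$v_J=V^*_{1,J}(s_1)/H,\qquad \mathrm{ENR}(I;J)=H\sum_{k\in I}(v_J-x_k).$$
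The empirical Nash-value regret of earlier work is $\mathrm{ENR}_K=\mathrm{ENR}([K];[K])$.

**Fact 1.**

*(a) If $J\subseteq J'$, then $v_J\ge v_{J'}$, and $Hv_{J'}$ is at least the Nash value.*

*(b) For each $J$ there is a Markov policy $\nu^*$ with $V_1^{\mu,\nu^*}(s_1)\le Hv_J$ for all $\mu$. Adding to $J$ episodes in which $\nu^*$ is played leaves $v_J$ unchanged.*

Both parts follow by backward induction. For (b), apply the minimax theorem at each state to the convex hull of $\{\nu_h^k(s):k\in J\}$.

**Selection rules.** A *rule* $g$ gives episode $k$ a weight $g_k\in[0,1]$. The weight may depend on the learner's past observations, on the side information, and continuously (in total variation) on $\sigma^k$. Examples are "all episodes from time $m$ on" and "all episodes whose opponent has a given attribute". The learner is given a countable family $\mathcal G$ of rules and a prior $\pi$ on it. Define
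$$n_t(g)=\sum_{k\le t}g_k,\qquad \mathrm{ENR}_t(g)=H\sum_{k\le t}g_k\,(v_{[t]}-x_k).$$

**The input learner.** Our reductions call a learner $\mathsf{Alg}$ as a black box.

**Assumption 2.** *There are $\beta\ge1$ and integer constants $q\ge2$, $p\ge1$ with the following property. For every $T\ge1$, every $\delta'\in(0,1)$ and every opponent, $\mathsf{Alg}(T,\delta')$ satisfies*
$$\mathrm{ENR}_T\le H\beta\,T^{1-1/q}\ln^p(e\beta T/\delta')$$
*with probability at least $1-\delta'$.*

**Example 3.** (i) Liu et al. (2026b) prove $\mathrm{ENR}_T=\tilde O(H^{3/2}|S|\sqrt{|A|T})$ with high probability against any adaptive opponent, including one who sees $\mu^k$. This gives $q=2$ and $\beta=\tilde O(|S|\sqrt{H|A|})$.

(ii) Liu et al. (2026a) prove $\mathrm{ENR}_T=\tilde O(\mathrm{poly}(H,|S|,|A|)\,T^{2/3})$ with high probability for epoch V-learning against adaptive opponents. Its policy is a function of past play, so seeing that policy does not help the opponent. This gives $q=3$ in polynomial time.

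**Other notation.** We write $z_+=\max\{z,0\}$. Constants in $O(\cdot)$ depend only on $p$ and $q$.

## 3 Base Algorithm: Ladders, Bettors, and Analysis

If the value $v$ were known, each rule could bet that $X_k<v$ on its own episodes. It would then suffice to keep every bettor from becoming rich. Since $v$ is unknown, the bettors wager against an observable *claim* $c_k$ instead.

Claims need two properties. They must be met on average. They must also rarely fall below $v$, and this has to hold without cancellation so that it passes to every subsequence.

**Schedule.** Fix $\delta\in(0,1)$. Let $\kappa=2^{q+pq}\ge16$ and $\tau=\lceil C\beta^q\ln^{pq}(e\beta/\delta)\rceil$. For levels $j=0,1,\dots$, set
$$T_j=\tau\,2^{qj}(j+1)^{pq},\qquad R_j=2^{-j}T_j,\qquad \delta_j=8^{-j}\delta/(24\kappa).$$
We have $\ln(e\beta T_j/\delta_j)=O((j+1)\ln(Ce\beta/\delta))$. A large enough constant $C$ therefore ensures
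$$4T_j\le T_{j+1}\le\kappa T_j,\qquad T_j\ge4^{j+1}\ln(1/\delta_j),\qquad \beta T_j^{1-1/q}\ln^p(e\beta T_j/\delta_j)\le R_j/2.\tag{1}$$

**Ladders.** A ladder maintains an upper estimate $u$ of the value, called its *cap*, and tests it at accuracy $2^{-j}$. A passed test is followed by a finer one. A failed test lowers the cap and is followed by a coarser one.

> **Algorithm 1: Ladder with floor $f$**
>
> Initialize $u=1$ and $j=f$. Repeat the following *phase*.
>
> 1. Start a fresh copy of $\mathsf{Alg}(T_j,\delta_j)$.
> 2. At each *step*, propose the copy's next policy together with the claim $c=u-2\kappa2^{-j}$. When a trajectory is supplied, pass it to the copy.
> 3. If the sum of $u-X_k$ over the steps of the phase exceeds $2R_j$, the phase *fails*. Set $u\leftarrow u-2^{-j}$ and $j\leftarrow\max\{j-1,f\}$.
> 4. Otherwise, after $T_j$ steps, the phase *succeeds*. Set $j\leftarrow j+1$.

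**Bettors and routing.** There is one bettor for each rule $g$ and each stake $\eta\in\{2^{-2},2^{-3},\dots\}$. The bettors' average stake $\lambda$ varies over time, whereas a ladder controls only an unweighted sum. We therefore use one ladder for each scale of $\lambda$.

For $\lambda\in(0,1/4]$, define a distribution $\omega(\lambda)$ on ladders $i=1,2,\dots$ as follows. It is the point mass on $i$ when $\lambda=2^{-i-1}$, and it is linear between these points. Ladder $i$ has positive probability only if
$$1/4<2^i\lambda<1.\tag{2}$$

> **Algorithm 2: Learning on all subsequences**
>
> Give ladder $i\ge1$ the floor $\lfloor i/\kappa\rfloor$, and create it when first needed. Give bettor $(g,\eta)$ the wealth $W(g,\eta)=2\eta\pi_g$. In episode $k$:
>
> 1. Let $\sigma(\lambda)$ be the $\omega(\lambda)$-mixture of the ladders' proposals. Let $\Lambda_k(\lambda)$ be the wealth-weighted average of $\eta g_k$, with $g_k$ evaluated at $\sigma(\lambda)$.
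> 2. Take the smallest $\lambda_k\in[\frac1{4k^2},\frac14]$ with $\lambda_k=\max\{\Lambda_k(\lambda_k),\frac1{4k^2}\}$. Set $\sigma^k=\sigma(\lambda_k)$.
> 3. Draw $i_k\sim\omega(\lambda_k)$ and play that ladder's proposal. Let $c_k$ be its claim, and put $y_k=(c_k-X_k)/(2\kappa+1)$.
> 4. Multiply each $W(g,\eta)$ by $1+\eta g_ky_k-\eta^2g_k$.
> 5. Draw $Z_k\sim\mathrm{Bernoulli}(2^{i_k}\lambda_k)$. If $Z_k=1$, supply the trajectory to ladder $i_k$. Otherwise leave that ladder and its proposal unchanged.

The fixed point in step 2 exists because the right-hand side is a continuous map of $[\frac1{4k^2},\frac14]$ into itself. If the rules ignore $\sigma^k$, then $\Lambda_k$ is constant and there is nothing to solve.

Let $\bar u_k$ be the smallest cap among all ladders at the start of episode $k$.

### 3.1 Main Results

**Theorem 4.** *Under Assumption 2, against any opponent, Algorithm 2 has the following guarantee with probability at least $1-\delta$. For all $t\ge1$ we have $\bar u_t\ge\bar u_{t+1}\ge v_{[t]}$. For all $t\ge1$ and $g\in\mathcal G$, with $n=n_t(g)$,*
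$$\mathrm{ENR}_t(g)\ \le\ H\sum_{k\le t}g_k(\bar u_t-x_k)\ \le\ \tilde O\big(H\beta\,n^{1-1/q}\big)+O\Big(H\sqrt{n\ln(1/\pi_g)}\Big).$$
*Here $\tilde O$ hides only powers of $\ln(e\beta(1+n)/\delta)$.*

*If $\nu^k$ is chosen before $\mu^k$ is drawn, the statement also holds with $x_k$ replaced by $\bar x_k=\mathbb E_{\mu\sim\sigma^k}V_1^{\mu,\nu^k}(s_1)/H$.*

The bound does not depend on $t$, however sparse the selected episodes are. The rules $g_k=\mathbb 1\{k\ge m\}$ with prior $1/(m(m+1))$ give our first corollary.

**Corollary 5 (Strong adaptivity).** *With the learner of Example 3(i), with probability at least $1-\delta$, every interval $I=[m,t]$ satisfies*
$$\mathrm{ENR}(I;[t])\le\tilde O\big(H^{3/2}|S|\sqrt{|A||I|}\big)+O\big(H\sqrt{|I|\ln(m+1)}\big).$$
*With Example 3(ii), the first term becomes $\tilde O(\mathrm{poly}(H,|S|,|A|)\,|I|^{2/3})$.*

Over $K$ episodes, the proof uses only stakes of at least $1/(4\sqrt K)$. Hence $O(K\log K)$ bettors suffice for this corollary.

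Rules that depend on $\sigma^k$ can single out the episodes in which the learner is about to do badly. A *model* $\theta$ maps the learner's observations before episode $k$, together with a policy $\mu$, to a prediction $f^\theta_k(\mu)\in[0,1]$. Call $\theta$ *$\epsilon$-accurate up to $t$* if
$$\big|f_k^\theta(\mu)-V_1^{\mu,\nu^k}(s_1)/H\big|\le\epsilon/8\qquad\text{for all }\mu\text{ and all }k\le t.$$

**Corollary 6 (Individual episodes).** *Let $q=2$, and suppose $\nu^k$ is chosen before $\mu^k$ is drawn. For any countable class of models with prior $\pi$, there is a family of rules for which the following holds with probability at least $1-\delta$. For all $t$, all $\epsilon\in(0,1]$, and all $\theta$ that are $\epsilon$-accurate up to $t$,*
$$\#\{k\le t:\ \bar x_k<v_{[t]}-\epsilon\}\ \le\ \frac{\tilde O(\beta^2)+O(\ln(1/\pi_\theta))}{\epsilon^2}.$$
*Here $\tilde O$ hides only powers of $\ln(e\beta/(\epsilon\delta))$.*

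The proof is in Appendix B. We note two consequences.

First, suppose $\nu^k$ is a function of the learner's observations, and this function belongs to a given countable class. Pairing each member of the class with each game having rational entries gives an accurate model for every $\epsilon$. With probability at least $1-\delta$, we then have
$$\liminf_{k\to\infty}\bar x_k\ge\lim_{t\to\infty}v_{[t]},$$
with no averaging over episodes.

Second, suppose the opponent switches policy fewer than $L$ times in $K$ episodes. A model can list the switching times and a discretization of each induced MDP. Under a suitable prior,
$$\ln(1/\pi_\theta)=O\big(L\ln(2K)+L|S|^2|A|\ln(2H|S|/\epsilon)\big).$$
Only $\tilde O((H+L)|S|^2|A|/\epsilon^2)$ episodes then fall $\epsilon H$ below the value, and $L$ need not be known.

**Remark 7 (Initial states).** Suppose initial states are adversarial and are shown to the learner before it chooses a policy. Run one copy of Algorithm 2 per initial state, with confidence $\delta/|S_1|$. By Fact 1(a) and Cauchy–Schwarz, the regret bounds for $q=2$ grow by a factor of $\sqrt{|S_1|}$.

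### 3.2 Proof of Theorem 4

The two properties of claims hold for every sequence of returns.

**Lemma 8.** *A ladder with floor $f$ satisfies the following.*

*(a) Its cap is nonincreasing and lies in $(0,1]$. The caps of any two phases at level $j$ differ by at least $2^{-j-1}$. In particular, there are at most $2^{j+1}$ such phases.*

*(b) For any $v$, at most $4\kappa$ phases at level $j$ have $c<v\le u$.*

*(c) At all times, the sum of $c-X_k$ over its steps so far is at most $6T_f$.*

*Proof.* (a) A failure at level $j$ implies $uT_j>2R_j$, that is, $u>2\cdot2^{-j}$. So the cap stays positive.

Now consider a phase at level $j$. If it fails, the cap drops by $2^{-j}$. If it succeeds, the ladder can return to level $j$ only through a failure at level $j+1$, which lowers the cap by $2^{-j-1}$.

(b) The caps of these phases lie in $[v,v+2\kappa2^{-j})$. Apply the spacing from (a).

(c) Within a phase at level $j$, the sum of $u-X_k$ never exceeds $2R_j+1\le3R_j$. A failed or unfinished phase therefore contributes at most $3R_j$. By (1), a successful phase contributes at most
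$$2R_j-2\kappa R_j\le-\tfrac32\kappa R_j\le-3R_{j+1}.$$

For $j>f$, the ladder enters the levels $\{j,j+1,\dots\}$ only through a success at level $j-1$, and every failure at level $j$ leaves them. Each failed or unfinished phase at level $j$ can thus be matched to a distinct success at level $j-1$. Each matched pair contributes at most zero.

The failed or unfinished phases at level $f$ remain. By (a), they contribute at most $2^{f+1}\cdot3R_f=6T_f$. ∎

By (a), $y_k\in[-1,1]$. For any sequence $\xi_k\in[-1,1]$, define
$$\mathcal W_t(\xi)=\sum_{g,\eta}2\eta\pi_g\prod_{k\le t}\big(1+\eta g_k\xi_k-\eta^2g_k\big).$$
Then $\mathcal W_0=1$, and $\mathcal W_t(y)$ is the total wealth in Algorithm 2.

**Lemma 9.** *If $\mathcal W_t(\xi)\le e^{2\tau}$, then every rule $g$ satisfies $\sum_{k\le t}g_k\xi_k\le5\sqrt{n\ell}$, where $n=n_t(g)$ and $\ell=2\tau+\ln(1/\pi_g)+\ln(1+n)$.*

**Lemma 10 (Nice event).** *With probability at least $1-\delta$, all of the following hold.*

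- *(E1) In every phase, at any level $j$, every nonempty initial segment $E$ of its steps satisfies $\sum_{k\in E}(v_E-X_k)\le R_j$.*
- *(E2) Every phase at level $j$ is played in at most $8T_j$ episodes, counting those with $Z_k=0$.*
- *(E3) For all $t$, $\ \sum_{k\le t}(\lambda_k-2^{-i_k}Z_k)y_k\le\sum_{k\le t}\lambda_k^2+2\ln(4/\delta)$.*
- *(E4) For all $t$, $\ \mathcal W_t(X-x)\le4/\delta$.*

Both lemmas are proved in Appendix A. We now work on the nice event.

**The caps are valid.** Suppose a phase at level $j$ fails after the steps $E$. Subtracting (E1) from the failure condition gives $|E|(u-v_E)>R_j$. Since $|E|\le T_j$, the new cap $u-2^{-j}$ exceeds $v_E$. Fact 1(a) now gives $\bar u_{t+1}\ge v_{[t]}$, and hence the first inequality of the theorem.

Fix $g$ and $t$, and put $v=\bar u_t$. If $n\le\tau$, the sum to be bounded is at most $n\le\tau^{1/q}n^{1-1/q}$. This suffices because $\tau^{1/q}=\tilde O(\beta)$. So assume $n>\tau$, and write
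$$\sum_{k\le t}g_k(v-x_k)=\underbrace{\sum_{k\le t}g_k(v-c_k)}_{\text{(I)}}+\underbrace{\sum_{k\le t}g_k(c_k-X_k)}_{\text{(II)}}+\underbrace{\sum_{k\le t}g_k(X_k-x_k)}_{\text{(III)}}.$$

**Bounding (I).** Every cap used up to episode $t$ is at least $v$. An episode played at level $j$ therefore has $v-c_k\le2\kappa2^{-j}$.

Because of the floors, at most $\kappa(j+1)$ ladders ever use level $j$. By Lemma 8(b) and (E2), at most $32\kappa^2(j+1)T_j$ episodes $k\le t$ at level $j$ have $c_k<v$. Since $R_{j+1}\ge2R_j$, every $j^*\ge0$ gives
$$\text{(I)}\le64\kappa^3\sum_{j\le j^*}(j+1)R_j+2\kappa2^{-j^*}n\le128\kappa^3(j^*+1)R_{j^*}+2\kappa2^{-j^*}n.$$
Take the largest $j^*$ with $2^{qj^*}\le n/\tau$. Both terms are then $\tilde O(\tau^{1/q}n^{1-1/q})$.

**Bounding (II).** Let $\bar\lambda_k=\Lambda_k(\lambda_k)$. By Jensen's inequality and $g_k\ge g_k^2$, the wealth-weighted average of $\eta^2g_k$ is at least $\bar\lambda_k^2$. Hence
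$$\mathcal W_k(y)\le\mathcal W_{k-1}(y)\,(1+\bar\lambda_ky_k-\bar\lambda_k^2).$$
The map $\lambda\mapsto\lambda y_k-\lambda^2$ is $\frac32$-Lipschitz on $[0,\frac14]$, and $|\lambda_k-\bar\lambda_k|\le\frac1{4k^2}$. Together with (E3), this gives
$$\ln\mathcal W_t(y)\le1+\sum_{k\le t}(\lambda_ky_k-\lambda_k^2)\le1+2\ln\frac4\delta+\sum_{i\ge1}2^{-i}\sum_{k\le t:\ i_k=i,\ Z_k=1}y_k.$$

The inner sum runs over exactly the steps of ladder $i$. By Lemma 8(c), it is at most $6T_{\lfloor i/\kappa\rfloor}/(2\kappa+1)$. By (1),
$$T_{\lfloor i/\kappa\rfloor}\le\kappa^{i/\kappa}\tau\le2^{i/2}\tau,$$
so the double sum is at most $\tau$. Also by (1), $1+2\ln(4/\delta)\le\tau$. Thus $\mathcal W_t(y)\le e^{2\tau}$, and Lemma 9 gives
$$\text{(II)}\le5(2\kappa+1)\sqrt{n\ell}.$$

**Putting the bounds together.** By (E4) and Lemma 9, $\text{(III)}\le5\sqrt{n\ell}$. Since $n>\tau$ and $q\ge2$, we have $\sqrt{n\tau}\le\tau^{1/q}n^{1-1/q}$. Adding the three bounds proves the theorem. For the version with $\bar x_k$, use (E4) with $\bar x$ in place of $x$. ∎

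## 4 Forgetting Old Policies: A Meta-Algorithm

Corollary 5 compares the learner with $v_{[t]}$, which every past policy can lower. We now compete with $v_J$ for every recent window $J$. In this section $q=2$, the number of episodes $K$ is known, and $\tilde O$ also hides powers of $\ln K$.

### 4.1 Algorithm and Main Result

Let $M=\lceil\log_2K\rceil$, and let $\mathcal D$ be the set of dyadic subintervals of $[2^M]$. There are at most $4K$ of them.

Each $D\in\mathcal D$ gets its own copy of Algorithm 2. The copy uses confidence $\delta/(4K)$ and the interval rules, with time counted in the episodes it plays. Write $\bar u_k^D$ for its smallest cap at the start of episode $k$.

Each copy faces a legitimate opponent, namely one that simulates the rest of the system. By Theorem 4, there is a known $\Gamma=\tilde O(\beta)$ such that, with probability at least $1-\delta$, all caps are valid and
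$$\sum_{k\in E}\big(\bar u^D_{\max E}-x_k\big)\le\Gamma\sqrt{|E|}\tag{3}$$
for every $D$ and every run $E$ of consecutive plays of its copy.

> **Algorithm 3: Forgetting at rate $\rho>0$**
>
> Set $\mathrm{price}([2^M])=0$, and $\mathrm{price}(D)=\Gamma^2/(\rho|D|)$ for every other $D\in\mathcal D$.
>
> In episode $k$, let $D_k$ maximize $\bar u_k^D-\mathrm{price}(D)$ over all $D\ni k$. Play and update only the copy of $D_k$.

**High-level ideas.** A new copy starts with cap $1$, so it retests values that older copies have ruled out. It keeps control only while its cap, less its price, beats the others. By (3), such a retest loses at most $\Gamma^2/(4\,\mathrm{price}(D))$. The prices make this an average of $\rho/4$ per episode at each scale.

**Theorem 11.** *Against any opponent, with probability at least $1-\delta$, Algorithm 3 satisfies*
$$\mathrm{ENR}(I;J)\le H\cdot\tilde O\Big(\beta\sqrt{|I|}+\rho|I|+\frac{\beta^2|I|}{\rho|J|}\Big)$$
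*for all intervals $I\subseteq J\subseteq[K]$ with the same right endpoint. The last term is absent when $J$ starts at episode $1$. With Example 3(i) and $\rho=\beta/\sqrt K$, the bound is*
$$\tilde O\Big(H^{3/2}|S|\sqrt{|A|}\,\Big(\sqrt{|I|}+\frac{|I|\sqrt K}{|J|}\Big)\Big).$$

With this $\rho$, one learner has regret $\tilde O(\sqrt{|I|})$ on every interval against the global value. It also has regret $\tilde O(\sqrt K)$ on every interval against that interval's own value.

With $\rho=\beta\sqrt{L/K}$, the sum of $\mathrm{ENR}(I;I)$ over any partition of $[K]$ into $L$ intervals is $\tilde O(H\beta\sqrt{LK})$. The opponent may vary arbitrarily inside each interval.

### 4.2 Proof of Theorem 11

Let $J=[k_0,t]$. For $k\in J$, put $e_k=2\Gamma^2/(\rho(k-k_0+1))$ if $k_0>1$, and $e_k=0$ otherwise. We first show
$$\bar u_k^{D_k}-\mathrm{price}(D_k)\ge v_J-e_k.\tag{4}$$
If $k_0=1$, take $D=[2^M]$. Otherwise take the dyadic interval $D\ni k$ with $|D|\le k-k_0+1<2|D|$. In both cases $D$ starts at or after $k_0$, so its copy has played only episodes of $J$. Hence $\bar u_k^D\ge v_J$. Also $\mathrm{price}(D)\le e_k$, and (4) follows from the choice of $D_k$.

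Let $E_D=\{k\in I:D_k=D\}$, which is a run of consecutive plays of one copy. Apply (4) at its last episode, use that $e_k$ is nonincreasing, and then apply (3). This gives
$$\sum_{k\in E_D}(v_J-e_k-x_k)\le\Gamma\sqrt{|E_D|}-\mathrm{price}(D)\,|E_D|.$$

For $D\subseteq I$ with $D\ne[2^M]$, the right side is at most $\rho|D|/4$. These intervals contribute at most $M\rho|I|/4$ in total. At most $2M+1$ other members of $\mathcal D$ meet $I$. By Cauchy–Schwarz, they contribute at most $\Gamma\sqrt{(2M+1)|I|}$.

Finally, $I$ is a suffix of $J$ and $e_k$ is nonincreasing, so
$$\sum_{k\in I}e_k\le\frac{|I|}{|J|}\sum_{k\in J}e_k\le\frac{2\Gamma^2|I|(1+\ln K)}{\rho|J|}.$$
Adding the three contributions proves the theorem. ∎

**Remark 12 (Groups with their own values).** Suppose each episode belongs to one or more of $m$ announced groups. Run one copy per group, with the groups as rules and with zero prices. Whenever a copy plays an episode of group $G$, its cap is at least that of $G$'s copy, and hence at least $v_G$. Theorem 4 and Cauchy–Schwarz give $\mathrm{ENR}(G;G)=\tilde O(H\beta\sqrt{m|G|})$ for every group $G$.

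## 5 Lower Bounds

The lower bounds hold in a known one-step game with $B=\{0,1\}^A$ and $r(a,b)=b_a$. All opponents are oblivious, and $c>0$ is an absolute constant.

**Theorem 13.**

*(a) Let $|A|=2$ and $1\le d\le K$. There is a family $\mathcal G$ of $2^d$ fixed sets of episodes such that every learner has $\mathbb E\max_{g\in\mathcal G}\mathrm{ENR}_K(g)\ge c\sqrt{dK}$ against some opponent.*

*(b) Let $2\le|A|\le n\le w\le K/2$. Suppose a learner has expected regret at most $\mathcal R\le K/64$ against every stationary opponent. Then there are intervals $I\subseteq J$ with the same right endpoint, $|I|=n$ and $|J|=w$, and an opponent with at most two switches, such that*
$$\mathbb E\,\mathrm{ENR}(I;J)\ge c\Big(\sqrt{|A|n}+n\min\Big\{1,\frac{|A|K}{\mathcal Rw}\Big\}\Big).$$

*(c) Let $|A|=2$, let $m$ divide $K$, and let $n\le K/m$. There is a fixed set $G$ of $mn$ episodes such that every learner satisfies one of the following against some opponent. Either $\mathbb E\,\mathrm{ENR}(G;[K])\ge m/4$, or $\mathbb E\,\mathrm{ENR}(I;J)\ge n/4$ for a suffix $I$ of an interval $J$ with $|I|=n$ and $|J|=K/m$.*

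Part (a) shows that the term $\sqrt{n\ln(1/\pi_g)}$ in Theorem 4 is necessary. With $d=K$, it rules out sublinear regret on all subsets at once. Some restriction on the opponent is thus needed in Corollary 6.

Part (b), with $\mathcal R=\tilde O(\sqrt{|A|K})$, matches Theorem 11 combined with the trivial bound $H|I|$. The match is in $|I|$, $|J|$, $K$ and $|A|$, up to logarithms.

For part (c), take $m=K^{1/3}$ and $n=K^{1/6}$. Theorem 4 bounds the first regret by $\tilde O(K^{1/4})$. Theorem 11, with $\rho=\beta/\sqrt K$, bounds the second by $\tilde O(K^{1/12})$. So no single learner has both guarantees.

## 6 Conclusion and Open Problems

An uninformed learner can earn the empirical Nash value on every interval and on every subsequence in a countable family. The bandit impossibility for external regret does not apply, because evidence that this benchmark is low stays valid forever. Once the benchmark may forget, that evidence has to be renewed, and Theorems 11 and 13 give the cost of renewing it. Three questions remain.

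- **Can the guarantee hold from every state?** Our rules assign weights before the policy is played. Adversarial initial states revealed only afterwards, and rules that select visits to later states, are not covered.
- **What is the price of group-specific values?** Remark 12 pays $\sqrt m$ for $m$ groups, whereas a common benchmark costs only $\sqrt{\ln m}$. We do not know the optimal dependence.
- **Can the forgetting rate be tuned online?** Our $\sqrt{LK}$ bound for partitions needs $L$. For dynamic regret against oblivious environments, Wei and Luo (2021) remove this requirement.

## Appendix A Supporting Lemmas

### A.1 Proof of Lemma 9

If $n\le16\ell$, the sum is at most $n\le4\sqrt{n\ell}$. Otherwise choose a stake $\eta\in(\frac12\sqrt{\ell/n},\sqrt{\ell/n}]$.

The number $z=\eta g_k\xi_k-\eta^2g_k$ satisfies $|z|\le\frac54\eta g_k<\frac12$. Hence
$$\ln(1+z)\ge z-z^2\ge\eta g_k\xi_k-3\eta^2g_k.$$
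Every term of $\mathcal W_t(\xi)$ is nonnegative, so the term of $(g,\eta)$ is at most $e^{2\tau}$. Taking logarithms and using $1/(2\eta)\le\sqrt n$ gives
$$\sum_{k\le t}g_k\xi_k\le\ell/\eta+3\eta n\le5\sqrt{n\ell}.\qquad∎$$

### A.2 Construction of the Nice Event (Lemma 10)

**(E1).** Fix a ladder, a level $j$, and an index $m$. Condition on the history up to the start of that ladder's $m$-th phase at level $j$.

The probability that $Z_k=1$ is fixed before episode $k$ is played. We may therefore toss $Z_k$ beforehand and hide it from the opponent during that episode.

The phase's copy of $\mathsf{Alg}$ then faces a legitimate randomized opponent, defined as follows. On seeing the copy's next policy, this opponent simulates everything up to the phase's next step: the other ladders, the bettors, the true opponent, and the episodes with $Z_k=0$. It then plays the policy that the true opponent chooses at that step. If there is no further step, it plays arbitrarily.

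Modify this opponent once more. At the first time that the steps $E$ played so far satisfy $\sum_{k\in E}(v_E-x_k)>R_j/2$, it switches to the policy $\nu^*$ of Fact 1(b) for all remaining steps. The regret cannot decrease afterwards. By Assumption 2 and (1), such a time therefore exists with probability at most $\delta_j$.

By the maximal Azuma–Hoeffding inequality, with probability at least $1-\delta_j$, every initial segment $E$ satisfies
$$\sum_{k\in E}(x_k-X_k)\le\sqrt{(T_j/2)\ln(1/\delta_j)}\le R_j/2.$$
So (E1) fails for this phase with probability at most $2\delta_j$.

**(E2).** By (2), each episode played by the phase becomes a step with conditional probability at least $1/4$. The phase has at most $T_j$ steps. It is therefore played more than $8T_j$ times with probability at most
$$\Pr[\mathrm{Bin}(8T_j,1/4)<T_j]\le e^{-T_j/4}\le\delta_j.$$

By Lemma 8(a) and the choice of floors, there are at most $\kappa(j+1)2^{j+1}$ phases at level $j$ across all ladders. Hence (E1) or (E2) fails with probability at most
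$$\sum_{j\ge0}3\kappa(j+1)2^{j+1}\delta_j=\frac\delta4\sum_{j\ge0}(j+1)4^{-j}<\frac\delta2.$$

**(E3).** Let $Y_k=(\lambda_k-2^{-i_k}Z_k)y_k$. Condition on everything through the trajectory of episode $k$, except $Z_k$. Then $Y_k$ has mean zero and lies in an interval of length at most $2^{-i_k}\le4\lambda_k$.

Hoeffding's lemma gives $\mathbb E\,e^{Y_k/2}\le e^{\lambda_k^2/2}$. Thus $\exp\big(\frac12\sum_{k\le t}(Y_k-\lambda_k^2)\big)$ is a nonnegative supermartingale. By Ville's inequality, (E3) fails with probability at most $\delta/4$.

**(E4).** The weights $g_k$ are fixed before $\mu^k$ is drawn, and $X_k-x_k$ has conditional mean zero. So $\mathcal W_t(X-x)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, (E4) fails with probability at most $\delta/4$. If $\nu^k$ is chosen before $\mu^k$ is drawn, the same argument applies to $X_k-\bar x_k$. ∎

## Appendix B Proof of Corollary 6

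Extend $f_k^\theta$ linearly to distributions over policies. For each model $\theta$, each $\gamma\in\{2^{-1},2^{-2},\dots\}$ and each $z\in\gamma\mathbb Z\cap(0,1]$, include the rule
$$g_k=\min\big\{1,\ (z-f_k^\theta(\sigma^k))_+/\gamma\big\}$$
with prior $\pi_\theta\gamma^2$. These rules are continuous in $\sigma^k$, and their priors sum to one.

Fix $t$, $\epsilon$ and an accurate model $\theta$, and let $v=v_{[t]}$. If $v\le\epsilon$, there is nothing to count. Otherwise choose
$$\gamma\in(\epsilon/16,\epsilon/8],\qquad z\in(v-\epsilon/2-\gamma,\ v-\epsilon/2].$$
For $k\le t$, the corresponding rule has two properties.

- If $\bar x_k<v-\epsilon$, then $z-f_k^\theta(\sigma^k)>\epsilon/4\ge\gamma$, so $g_k=1$.
- If $g_k>0$, then $\bar x_k<z+\epsilon/8\le v-3\epsilon/8$.

By the first property, the count is at most $n=n_t(g)$. By the second property and Theorem 4,
$$\tfrac38\epsilon n\le\sum_{k\le t}g_k(v-\bar x_k)\le\tilde O(\beta\sqrt n)+O\Big(\sqrt{n\ln\big(256/(\pi_\theta\epsilon^2)\big)}\Big).$$
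Solving for $n$ proves the claim. ∎

## Appendix C Proof of Theorem 13

**Part (a).** Take $d$ disjoint blocks of length $N=\lfloor K/d\rfloor$, and let $\mathcal G$ consist of their unions. Draw independent uniform signs $\zeta_k$.

Define two worlds $a\in\{1,2\}$. In world $a$, the policy $\nu^k$ makes action $a$ pay $(1-\zeta_k)/2$ and makes the other action pay a fair bit. In both worlds the learner observes independent fair bits, so its policies have the same law. In world $a$ we have $v_{[K]}\ge1/2$, and the regret of episode $k$ is at least $\mu^k(a)\zeta_k/2$.

For a block $E$, put $Y=\sum_{k\in E}\mu^k(a)\zeta_k$. This is a martingale sum with
$$\mathbb EY=0,\qquad \mathbb EY^2=\sum_{k\in E}\mathbb E\,\mu^k(a)^2,\qquad \mathbb EY^4\le3N^2.$$
Since $\mu^k(1)^2+\mu^k(2)^2\ge1/2$, one of the two worlds has $\mathbb EY^2\ge N/4$ on at least half of the blocks. On those blocks, Hölder's inequality gives
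$$\mathbb EY_+=\tfrac12\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{2(\mathbb EY^4)^{1/2}}\ge\frac{\sqrt N}{28}.$$
The union of the blocks with $Y>0$ therefore has expected regret at least $d\sqrt N/112$. Some fixed sequence of signs attains this average.

**Part (b).** It suffices to obtain each of the two terms separately.

For the first term, let all rewards equal $1$ before $I$, and use a hard stochastic bandit instance from the start of $I$ onwards. Then $v_J$ is the best mean of that instance. The expected regret on $I$ is $\Omega(\sqrt{|A|n})$ by the bandit lower bound of Auer et al. (2002).

For the second term, we adapt the change-of-measure argument of Garivier and Moulines (2011). Put
$$\phi=\frac{\mathcal R}{K(|A|-1)},\qquad \Delta=\min\Big\{\frac14,\frac1{800w\phi}\Big\}.$$
We need a lower bound of order $n\Delta$. If $\Delta<16\phi$, then $\Delta<1/4$, because $\phi\le1/64$. In that case $\Delta^2<16\phi\Delta=1/(50w)$, so $n\Delta\le\sqrt n$ and the first term suffices. Assume now that $\Delta\ge16\phi$.

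Consider the stationary opponent under which action $1$ has mean $1/2$ and every other action has mean $1/2-\Delta$. Let $N_a(E)$ be the expected number of plays of $a$ during $E$. Then $\sum_{a\ne1}N_a([K])\le\mathcal R/\Delta$.

Average over $a\ne1$ and over the common right endpoint of $I$ and $J$, which has at least $K/2$ possible positions. Some choice satisfies
$$\frac{N_a(J)}w+\frac{N_a(I)}n\le\frac{4\phi}\Delta\le\frac14.$$

Now raise the mean of $a$ to $1/2+\Delta$ during $J$ only. The Kullback–Leibler divergence from the original law of the observations to the new one is at most
$$22\Delta^2N_a(J)\le88w\phi\Delta\le0.11.$$
By Pinsker's inequality, the total variation distance is below $1/4$. Under the new opponent, $a$ is therefore played at most $n/2$ times in $I$ in expectation. Since $v_J=1/2+\Delta$, the expected regret on $I$ is at least $n\Delta/2$.

**Part (c).** Divide $[K]$ into $m$ equal periods, and let $G$ consist of the last $n$ episodes of each. Action $1$ always has mean $1/2$. Action $2$ pays $0$ on $G$ and $1$ elsewhere. Then $v_{[K]}=1/2$, and each play of action $2$ on $G$ costs $1/2$.

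Suppose $\mathbb E\,\mathrm{ENR}(G;[K])<m/4$. Then action $2$ is played fewer than $m/2$ times on $G$ in expectation. So there is a period $J$, with last $n$ episodes $I$, such that with probability at least $1/2$ action $2$ is never played in $I$.

Change the reward of action $2$ to $1$ on $I$. The probability of never playing it in $I$ is unchanged. The opponent is now constant on $J$ with $v_J=1$, so $\mathbb E\,\mathrm{ENR}(I;J)\ge n/4$. ∎
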